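\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Submodular Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chekuri and Livanos showed that a greedy Online Contention Resolution Scheme for a constraint yields an efficient prophet inequality for every non-negative submodular objective. Their proof, and its later simplification by Qiu and Singla, run continuous greedy on the multilinear extension, pass from the resulting product distribution to the correlated input, and invoke a rounding theorem for submodular functions.

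We prove the theorem directly, with better constants than in its original statement. A single inequality bounds the prophet's value by a linear function, plain gradient ascent finds a good fractional solution, and Harris's inequality handles the rounding. We also give a short proof of their correlation gap bound, in the tight form that they left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares an online algorithm, which sees independent random variables one at a time and must accept or reject each on arrival, with a prophet who knows all the outcomes beforehand. If one variable may be accepted, the algorithm can secure half of the prophet's expected value \cite{KS}. The same holds for the sum of the accepted values under a matroid constraint \cite{KW}.

\medskip\noindent{\bf Combinatorial Prophet Inequalities:}
Rubinstein and Singla \cite{RS} extended the question to set functions. In their Submodular Prophet Inequality (SPI) problem, day $i$ brings a random element $X_i$ of a finite set $\cU_i$. The accepted \emph{days} must obey a downward-closed constraint, and the reward is a submodular function $f$ of the accepted \emph{elements}. They gave a constant competitive ratio for matroids. Chekuri and Livanos obtained much better constants for every constraint with a greedy Online Contention Resolution Scheme (OCRS) \cite{FSZ}. Their result holds against an \emph{almighty} adversary, who chooses the arrival order knowing all realizations and all coins of the algorithm. Formal definitions are in Sections~\ref{sec:prelim} and~\ref{sec:spi}.

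\begin{theorem}[Theorem 1.4 of \cite{CL}]\label{thm:cl}
Suppose that the constraint has a relaxation $\cP$ with a $(b,c)$-selectable greedy OCRS, and fix $\varepsilon>0$. Against an almighty adversary, SPI admits the competitive ratio $c\,(e^{-b}-\varepsilon)(1-e^{-b})$ for monotone submodular $f$, and $\frac c4(e^{-b}-\varepsilon)(1-e^{-b})$ for non-negative submodular $f$. The algorithms run in randomized polynomial time if $f$ is given by a value oracle, $\cP$ is solvable and the OCRS is efficient.
\end{theorem}

\noindent{\bf Motivation and technical challenges:}
The proof in \cite{CL} is built around the multilinear extension $F$ of $f$ and has three stages.
\begin{enumerate}
\item The prophet is bounded by the concave closure $f^+$. Elements are split into copies of small probability, and (measured) continuous greedy finds a point at which $F$ is comparable to the maximum of $f^+$.
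\item The extension $F$ samples elements independently, whereas the elements of one day exclude each other. The algorithm therefore simulates a product distribution.
\item A monotone offline contention resolution scheme on the elements is derived from the OCRS, and the submodular rounding theory of \cite{CVZ,FSZ} is applied to it.
\end{enumerate}
The simplest earlier proof we know is due to Qiu and Singla \cite{QS}. They replace the second stage by a decomposition of the input distribution and a dominance theorem for negatively dependent distributions, which also saves the factor $e^{-b}$. They take the first stage and the rounding theorem of \cite{FSZ} as black boxes. Our aim is a proof that needs none of this machinery.\footnote{The splitting step, as given in the arXiv version of \cite{CL}, can destroy submodularity when $f$ is not monotone. Let $f$ be the cut function of one arc from $a$ to $u$, and split $u$ into $u_1,u_2$. The new function is $1$ on $\{a\}$ and $0$ on both $\{a,u_1\}$ and $\{a,u_2\}$. Theorem~\ref{thm:cl} can still be deduced by combining the rounding of \cite{QS} with the usual $be^{-b}$ guarantee of measured continuous greedy. The stronger non-monotone ratio $\frac c4(1-e^{-b}-\varepsilon)$ stated in \cite{QS} uses the splitting step, through their Proposition 4.4, and we do not claim that ratio here.}

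\subsection{Our contributions}

\paragraph{Submodular Prophet Inequality:}
We prove the following strengthening of Theorem~\ref{thm:cl}. The only outside results used are Harris's inequality and, for the running time, the equivalence of optimization and separation.

\begin{theorem}\label{thm:main}
Theorem~\ref{thm:cl} holds with the competitive ratios
\[
c\cdot\frac{1-\varepsilon}{1+b}\cdot b\quad\text{(monotone $f$)},
\qquad
\frac c4\cdot\Bigl(1-\frac b2-\varepsilon\Bigr)\cdot\frac{2b}{2+b}\quad\text{(non-negative $f$)},
\]
and with running time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

Theorem~\ref{thm:cl} follows factor by factor. For $b\in[0,1]$, both $\frac1{1+b}$ and $1-\frac b2$ are at least $e^{-b}$. Moreover $b\ge\frac{2b}{2+b}\ge1-e^{-b}$, where the last inequality is a rearrangement of $\tanh\frac b2\le\frac b2$. Table~\ref{tab:ratios} gives concrete values. For monotone $f$, a small change recovers the ratio $c\,(1-e^{-b}-\varepsilon)$ of \cite{QS} as well (Appendix~\ref{app:boost}).

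\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{Monotone} & \multicolumn{2}{c|}{Non-negative}\\
Constraint & $c$ & Thm.~\ref{thm:cl} & Thm.~\ref{thm:main} & Thm.~\ref{thm:cl} & Thm.~\ref{thm:main}\\
\hline\hline
Matroid & $1-b$ & $1/7.4$ & $1/5.9$ & $1/30$ & $1/25$\\
Matching & $e^{-2b}$ & $1/9.5$ & $1/7.8$ & $1/38$ & $1/33$\\
Knapsack & $(1-2b)/(2-2b)$ & $1/17.5$ & $1/15$ & $1/70$ & $1/62$\\
\hline
\end{tabular}
\caption{Ratios obtained from the OCRSs of \cite{FSZ} after optimizing $b$.}
\label{tab:ratios}
\end{table}

\paragraph{Correlation gap:}
The other principal result of \cite{CL} is the bound $F(x)\ge(1-p)(1-1/e)f^+(x)$ for $x\in[0,p]^n$. That paper shows that no factor above $1-e^{-(1-p)}$ is possible, and asks whether this factor holds. Theorem~\ref{thm:main} does not need a correlation gap, but similar reasoning answers the question in a few lines. We are not aware of an earlier proof.

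\begin{theorem}\label{thm:gap}
If $f:2^{[n]}\to\mathbb R_{\ge0}$ is submodular, $p\in[0,1]$ and $x\in[0,p]^n$, then $F(x)\ge(1-e^{-(1-p)})f^+(x)$.
\end{theorem}

\subsection{Brief overview of technical ideas}

The product distribution on elements enters the earlier proofs only because $F$ does, so we avoid $F$. Let $S$ be the random set of elements that the algorithm tries to accept. Give each element a weight: the positive part of its marginal value with respect to the elements of $S$ from lower-numbered days. We compare both the prophet and the algorithm with the total weight of $S$.

The prophet's value is controlled by the weight of $S$ plus the weight of the prophet's own set. The expectation of the second term is \emph{linear} in the prophet's acceptance probabilities. We cannot compute these probabilities, but gradient ascent does nearly as well as any fixed vector on any bounded sequence of linear functions. This needs one sample per step, and no smoothness or concentration bound. As for the algorithm, both the weight of an element and its selectability in the OCRS decrease when more days are active. They are therefore positively correlated, and a $c$ fraction of the weight survives.

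Several ingredients are borrowed. Our polytope is a rescaling of the one in \cite{CL}. The online rule is essentially that of \cite{FSZ,QS}; its fair coin, and the use of Lemma~\ref{lem:sample} to analyze that coin, come from \cite{FSZ}. Ordered marginals, pruning and positive correlation are the tools of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, and decoupling a day's activity from its realization parallels \cite[Lemma 4.6]{QS}. Revealing coins only when a greedy scan needs them appears in \cite{FHK}. The gradient calculation is Zinkevich's \cite{Zin}, with projections approximated by Frank--Wolfe steps as in \cite{LZ}. What we add is the observation that these weights link the prophet to the OCRS directly, so that the three stages above can be dropped.

\subsection{Other related work}

Hassani, Soltanolkotabi and Karbasi \cite{HSK} showed that stochastic gradient ascent is a $1/2$-approximation for monotone continuous submodular maximization. Pedramfar and Aggarwal \cite{PA} give a general framework for such reductions to online linear optimization. Comparison with an independent copy of the optimum is a standard device for prophet inequalities \cite{KW,DFKL}. Recently Du \cite{Du} applied Harris's inequality to greedy OCRSs to obtain prophet guarantees for structured objectives such as directed hypergraph cuts. The correlation gap $1-1/e$ for monotone functions is from \cite{CCPV,ADSY}.

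\paragraph{Organization:}
Section~\ref{sec:prelim} contains definitions and two standard lemmas. Section~\ref{sec:spi} bounds the prophet's value and computes a fractional solution. Section~\ref{sec:round} rounds it and completes the proof of Theorem~\ref{thm:main}. The appendices, which prove Theorem~\ref{thm:gap} and the sharper monotone ratio, are not needed for that proof.

\section{Preliminaries}\label{sec:prelim}

We write $S+u$ for $S\cup\{u\}$ and $f(u\mid S)$ for $f(S+u)-f(S)$. A set function $f$ is \emph{submodular} if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. It is \emph{monotone} if all these marginals are non-negative. A \emph{relaxation} of a non-empty downward-closed family $\cI\subseteq2^{[n]}$ is a polytope $\cP\subseteq[0,1]^n$ containing the indicator vectors of the members of $\cI$. It is \emph{solvable} if linear functions can be maximized over it in polynomial time.

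\begin{definition}[Greedy OCRS \cite{FSZ}]
A \emph{greedy OCRS} assigns to each $x\in\cP$ a non-empty downward-closed family $\cF\subseteq\cI$, possibly at random. Given a set $Z\subseteq[n]$ of \emph{active} indices, call $i$ \emph{selectable} if $I+i\in\cF$ for all $I\subseteq Z$ with $I\in\cF$. For $b,c\in[0,1]$, the OCRS is \emph{$(b,c)$-selectable} if, for all $x\in b\cP$, each $i$ is selectable with probability at least $c$. Here $Z$ is independent of $\cF$ and contains each $j$ independently with probability $x_j$. The OCRS is \emph{efficient} if a polynomial-time membership oracle for $\cF$ can be sampled in polynomial time.
\end{definition}

\begin{lemma}[Harris \cite{Har}]\label{lem:harris}
Let $Z\subseteq[n]$ contain each index independently, and let $\phi,\psi:2^{[n]}\to\mathbb R$ be non-increasing. Then $\E[\phi(Z)\psi(Z)]\ge\E[\phi(Z)]\,\E[\psi(Z)]$.
\end{lemma}

\begin{lemma}[Lemma 2.2 of \cite{BFNS}]\label{lem:sample}
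Let $h$ be non-negative and submodular. If a random set $T$ contains each element with probability at most $r$, with arbitrary correlations, then $\E[h(T)]\ge(1-r)h(\emptyset)$.
\end{lemma}
\begin{proof}
Number the elements $1,\dots,k$ so that $r_j=\Pr[j\in T]$ is non-increasing, and put $r_{k+1}=0$. Submodularity gives $h(T)\ge h(\emptyset)+\sum_{j\in T}h(j\mid[j-1])$. The right side has expectation $(1-r_1)h(\emptyset)+\sum_{j}(r_j-r_{j+1})h([j])\ge(1-r)h(\emptyset)$.
\end{proof}

\section{Submodular Prophet Inequality Problem}\label{sec:spi}

The independent variables $X_1,\dots,X_n$ take values in disjoint finite sets $\cU_1,\dots,\cU_n$ with union $\cU$. We are given the probabilities $\cD(u)=\Pr[X_i=u]>0$ for $u\in\cU_i$, a downward-closed family $\cI\subseteq2^{[n]}$ of feasible sets of days, and a submodular function $f:2^{\cU}\to\mathbb R_{\ge0}$. As in \cite{CL}, $f(\emptyset)=0$. The prophet picks a set $O$ maximizing $f$ among the sets $\{X_i:i\in I\}$ with $I\in\cI$, and $\opt=\E[f(O)]$. An algorithm is $\alpha$-competitive if its expected value is at least $\alpha\cdot\opt$.

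We may assume $b,c>0$. Then every single day is feasible (take $I=\emptyset$ in the definition of selectability), so $\opt\ge\cD(u)f(\{u\})$ for all $u$. If all these products vanish then $\opt=0$. Otherwise we scale $f$ so that the largest is $1$, and obtain
\begin{equation}\label{eq:scale}
\cD(u)f(\{u\})\le1\le\opt\qquad\text{for all }u\in\cU.
\end{equation}

For $y\in[0,1]^{\cU}$, let $R(y)$ be the random set obtained by drawing $X_1,\dots,X_n$ and keeping each $X_i$ independently with probability $y_{X_i}$. Day $i$ contributes to it with probability $x_i(y)=\sum_{u\in\cU_i}\cD(u)y_u$. Our fractional solutions lie in
\[
\cQ=\{y\in[0,1]^{\cU}: x(y)\in\cP\}.
\]
This polytope contains $0$. It also contains the prophet's vector $y^*$, defined by $y^*_u=\Pr[u\in O]/\cD(u)$, since $x(y^*)$ is an average of indicator vectors of feasible sets.

\subsection{An upper bound on the prophet's value}

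For $S\subseteq\cU$ let $S_{<i}=S\cap(\cU_1\cup\dots\cup\cU_{i-1})$. This refers to the fixed numbering of the days, which is unrelated to the arrival order. For every $u\in\cU_i$, whether or not it lies in $S$, define
\[
w_u(S)=\max\{0,\,f(u\mid S_{<i})\},\qquad g_u(S)=\cD(u)\,w_u(S),
\]
and let $W(S)=\sum_{u\in S}w_u(S)$. By submodularity $w_u(S)$ is non-increasing in $S$. In particular $g(S)\in[0,1]^{\cU}$, by \eqref{eq:scale}.

Fix $\beta\in(0,1]$. Put $\rho=1$ if $f$ is monotone and $\rho=1-\beta$ otherwise.

\begin{lemma}\label{lem:upper}
For every $y\in\cQ$, the set $S=R(\beta y)$ satisfies
\[
\rho\cdot\opt\le\Bigl(1+\frac1\beta\Bigr)\E[W(S)]+\E\ip{g(S)}{y^*-y}.
\]
\end{lemma}
\begin{proof}
Draw $O$ independently of $S$. Adding the elements of $S$ day by day shows that $f(S)\le W(S)$. Also $f(u\mid S)\le w_u(S)$ for every $u$. Hence
\begin{equation}\label{eq:key}
f(S\cup O)\le f(S)+\sum_{u\in O}f(u\mid S)\le W(S)+\sum_{u\in O}w_u(S).
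\end{equation}
The left side has expectation at least $\rho\cdot\opt$. For monotone $f$ this is clear. Otherwise, fix $O$ and apply Lemma~\ref{lem:sample} to $h=f(\,\cdot\cup O)$, noting that $\Pr[u\in S]\le\beta$.

By independence, the last sum in \eqref{eq:key} has expectation $\E\ip{g(S)}{y^*}$. Finally, $w_u(S)$ depends only on the days before that of $u$, so it is independent of the event $u\in S$, which has probability $\beta\cD(u)y_u$. Thus $\E\ip{g(S)}{y}=\E[W(S)]/\beta$, and the lemma follows.
\end{proof}

\subsection{Fractional solution}

The last term in Lemma~\ref{lem:upper} vanishes at $y=y^*$. If running time is ignored, the next lemma is therefore immediate, even with $\varepsilon=0$. To obtain an efficient algorithm, we make that term small on average.

\begin{lemma}\label{lem:frac}
For every $\varepsilon>0$ there is a random vector $y\in\cQ$ such that
\[
\E[W(R(\beta y))]\ge\frac{\beta}{1+\beta}\,(\rho-\varepsilon)\,\opt .
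\]
If $\cP$ is solvable, then $y$ can be sampled in time polynomial in the input size and $1/\varepsilon$.
\end{lemma}
\begin{proof}
Let $m=|\cU|$, $\eta=1/\lceil2m/\varepsilon\rceil$, $N=1/\eta^2$ and $y^1=0$. For $t=1,\dots,N$, draw a fresh sample $S^t$ of $R(\beta y^t)$, put $g^t=g(S^t)$ and $a=y^t+\eta g^t$, and let $y^{t+1}$ be a point $z\in\cQ$ with
\begin{equation}\label{eq:proj}
\ip{a-z}{v-z}\le m\eta^2\qquad\text{for all }v\in\cQ.
\end{equation}
The Euclidean projection of $a$ onto $\cQ$ is one such point. Taking $v=y^*$ in \eqref{eq:proj}, and then using $\|g^t\|^2\le m$, gives
\[
\|y^{t+1}-y^*\|^2\le\|a-y^*\|^2+2m\eta^2\le\|y^t-y^*\|^2-2\eta\ip{g^t}{y^*-y^t}+3m\eta^2 .
\]
Summing over $t$ and using $\|y^1-y^*\|^2\le m$, we obtain
\begin{equation}\label{eq:regret}
\frac1N\sum_{t=1}^N\ip{g^t}{y^*-y^t}\le\frac{4m}{2\eta N}=2m\eta\le\varepsilon\le\varepsilon\cdot\opt .
\end{equation}
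Let $y$ be a uniformly random one of $y^1,\dots,y^N$. Apply Lemma~\ref{lem:upper} to $S^t$ conditioned on $y^t$, take expectations, and average over $t$. By \eqref{eq:regret}, this yields the stated bound.

It remains to satisfy \eqref{eq:proj} efficiently. A separation oracle for $\cP$ gives one for $\cQ$, so $\cQ$ is solvable by the equivalence of optimization and separation \cite{GLS}. Start with $z=y^t$. While linear optimization finds a vertex $v$ violating \eqref{eq:proj}, replace $z$ by $z+\eta^2(v-z)$. Each move lowers $\|a-z\|^2$ by at least $2m\eta^4-m\eta^4$, from an initial value of at most $m\eta^2$. So there are at most $N$ moves.
\end{proof}

\section{Rounding the fractional solution}\label{sec:round}

The algorithm has one parameter $q$, which is $1$ in the monotone case and $1/2$ in general.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textsc{Rounding}$(q)$

\smallskip
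\emph{Offline.} Sample $y$ by Lemma~\ref{lem:frac} with $\beta=qb$. Draw the family $\cF$ of the OCRS for the point $x=b\cdot x(y)\in b\cP$.

\smallskip
\emph{When $X_i$ arrives.} Declare day $i$ active with probability $b\,y_{X_i}$. Independently, toss a coin that shows heads with probability $q$. Accept $X_i$ if day $i$ is active, its coin shows heads, and the days accepted so far together with $i$ form a member of $\cF$.
}}
\end{center}

Each day has its own random bits, which are drawn in advance and may be seen by the adversary. The output $A\subseteq\cU$ is feasible because $\cF\subseteq\cI$.

Fix $y$. Let $Z$ be the set of active days and $H$ the set of days whose coin shows heads. Then $Z$ contains each $i$ independently with probability $x_i$, and $S=\{X_i:i\in Z\cap H\}$ is distributed as $R(\beta y)$. Let $L$ consist of the elements of $S$ whose day is selectable with respect to $Z$ and $\cF$. The accepted days always form a subset of $Z$ that lies in $\cF$, so for every arrival order
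\begin{equation}\label{eq:sandwich}
L\subseteq A\subseteq S .
\end{equation}
We use nothing else about the adversary.

\begin{lemma}\label{lem:survive}
$\E\bigl[\sum_{u\in L}w_u(S)\bigr]\ge c\cdot\E[W(S)]$.
\end{lemma}
\begin{proof}
Neither side depends on the realizations of inactive days. So for each inactive day $i$ with $x_i>0$, we may redraw $X_i$ from its distribution conditioned on $i$ being active. After this change $(X_1,\dots,X_n)$, $Z$, $H$ and $\cF$ are mutually independent. Fix a day $i$ and define
\[
\phi(Z)=\Pr[\,i\text{ is selectable}\mid Z\,],\qquad
\psi(Z)=\E[\,\mathbf 1_{i\in H}\,w_{X_i}(S)\mid Z\,].
\]
Both functions are non-negative, and neither depends on whether $i\in Z$. Both are non-increasing, since enlarging $Z$ adds conditions to selectability and adds elements to $S$. Day $i$ contributes $x_i\E[\psi]$ to $\E[W(S)]$. Given $Z$, selectability depends only on $\cF$, so day $i$ contributes $x_i\E[\phi\psi]$ to the left side. By Lemma~\ref{lem:harris}, $\E[\phi\psi]\ge\E[\phi]\,\E[\psi]\ge c\,\E[\psi]$. Now sum over $i$.
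\end{proof}

To turn weight into value we prune $L$, in the analysis only. Start with $K=\emptyset$ and scan the days $1,\dots,n$. If day $i$ is active and selectable and $f(X_i\mid K)>0$, then \emph{inspect} its coin, and add $X_i$ to $K$ if it shows heads. The final set satisfies $K\subseteq L\subseteq A$. Since $K_{<i}\subseteq S_{<i}$,
\[
f(K)=\sum_{i:\,X_i\in L}\max\{0,\,f(X_i\mid K_{<i})\}\ge\sum_{u\in L}w_u(S).
\]
Averaging over $y$ as well, Lemmas~\ref{lem:survive} and~\ref{lem:frac} give
\begin{equation}\label{eq:K}
\E[f(K)]\ge c\cdot\E[W(S)]\ge c\,\frac{\beta}{1+\beta}\,(\rho-\varepsilon)\,\opt .
\end{equation}

\subsection{Monotone Submodular Functions}

Here $q=1$, $\beta=b$ and $\rho=1$. Since $K\subseteq A$, we have $f(A)\ge f(K)$. Thus \eqref{eq:K} gives the first ratio in Theorem~\ref{thm:main}.

\subsection{Non-Negative Submodular Functions}

Here $q=1/2$, $\beta=b/2$ and $\rho\ge1-b/2$. The elements of $A\setminus K$ may lower the value, and the coins limit this loss.

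\begin{lemma}\label{lem:half}
If $q=1/2$, then $\E[f(A)]\ge\frac12\E[f(K)]$.
\end{lemma}
\begin{proof}
Condition on $y$, the realizations, $Z$, $\cF$ and the outcomes of the inspected coins. This fixes $K$. Each decision to inspect a coin was made without looking at any uninspected coin, so the uninspected coins are still fair. By \eqref{eq:sandwich}, an element of $A\setminus K$ comes from a day whose coin shows heads. That coin was not inspected, or the element would be in $K$. Hence every element lies in $A\setminus K$ with conditional probability at most $1/2$. Apply Lemma~\ref{lem:sample} to $h=f(K\cup\cdot\,)$ and $T=A\setminus K$, and remove the conditioning.
\end{proof}

Lemma~\ref{lem:half} and \eqref{eq:K} give $\E[f(A)]\ge\frac c2\cdot\frac{b}{2+b}\,(1-\frac b2-\varepsilon)\,\opt$, which is the second ratio in Theorem~\ref{thm:main}. The running time follows from Lemma~\ref{lem:frac} and the efficiency of the OCRS. This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:cl}. \qed

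\section{Conclusion}

The submodular prophet inequality follows from one set of marginal weights, which bounds the prophet from above and the algorithm from below. Two questions remain. We do not know whether the loss in Lemma~\ref{lem:half} can be avoided against an almighty adversary. It would also be interesting to find an equally direct argument for OCRSs that are not greedy, where the monotonicity used in Lemma~\ref{lem:survive} may fail.

\begin{thebibliography}{99}\small

\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Price of correlations in stochastic optimization. \emph{Operations Research}, 60(1):150--162, 2012.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. Submodular maximization with cardinality constraints. In \emph{SODA}, pages 1433--1452, 2014.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In \emph{IPCO}, 2007.

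\bibitem{CL} C.~Chekuri and V.~Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662, July 2021.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. In \emph{STOC}, pages 783--792, 2011.

\bibitem{Du} D.~Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.

\bibitem{DFKL} P.~D\"utting, M.~Feldman, T.~Kesselheim, and B.~Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. \emph{SIAM J. Comput.}, 49(3):540--582, 2020.

\bibitem{FHK} M.~Feldman, C.~Harshaw, and A.~Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In \emph{COLT}, 2017.

\bibitem{FNS} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, pages 570--579, 2011.

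\bibitem{FSZ} M.~Feldman, O.~Svensson, and R.~Zenklusen. Online contention resolution schemes. In \emph{SODA}, pages 1014--1033, 2016.

\bibitem{FW} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 43(2):514--542, 2014.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Har} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{HSK} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient methods for submodular maximization. In \emph{NeurIPS}, 2017. arXiv:1708.03949.

\bibitem{KW} R.~Kleinberg and S.~M. Weinberg. Matroid prophet inequalities. In \emph{STOC}, pages 123--136, 2012.

\bibitem{KS} U.~Krengel and L.~Sucheston. Semiamarts and finite values. \emph{Bull. Amer. Math. Soc.}, 83(4):745--747, 1977.

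\bibitem{LZ} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 26(2):1379--1409, 2016.

\bibitem{PA} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{NeurIPS}, 2024.

\bibitem{QS} F.~Qiu and S.~Singla. Submodular dominance and applications. arXiv:2207.04957, 2022.

\bibitem{RS} A.~Rubinstein and S.~Singla. Combinatorial prophet inequalities. In \emph{SODA}, pages 1671--1687, 2017.

\bibitem{ZDCHY} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. arXiv:2201.00703, 2022.

\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Correlation Gap for Non-Negative Submodular Functions}\label{app:gap}

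For $x\in[0,1]^n$, the \emph{multilinear extension} $F(x)$ is the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. The \emph{concave closure} $f^+(x)$ is the largest expected value of $f$ on any random set with these marginals. We follow the trajectory $z_i'=x_i(1-z_i)$ familiar from \cite{CCPV,FNS}. The new point is to make it end at $x$ instead of starting it at $0$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $t\in[0,1]$ let $z_i(t)=1-(1-x_i)e^{(1-t)x_i}$. Then $z(1)=x$ and $z_i'=x_i(1-z_i)$. Since $s\mapsto(1-s)e^{(1-t)s}$ is non-increasing on $[0,1]$,
\begin{equation}\label{eq:z}
(1-p)e^{(1-t)p}\le1-z_i(t)\le1 .
\end{equation}
Let $T$ contain each $i$ independently with probability $z_i(t)$, and put $\Phi(t)=F(z(t))=\E[f(T)]$. Let $O$ be independent of $T$, with marginals $x$ and $\E[f(O)]=f^+(x)$. Because $(1-z_i)\,\partial_iF(z)=\E[f(i\mid T)]$,
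\[
\Phi'(t)=\E\Bigl[\sum_{i\in O}f(i\mid T)\Bigr]\ge\E[f(T\cup O)]-\Phi(t)\ge(1-p)e^{(1-t)p}f^+(x)-\Phi(t).
\]
The first inequality is submodularity, and the second is Lemma~\ref{lem:sample} with \eqref{eq:z}. Multiplying by $e^{t-1}$, integrating, and using $\Phi(0)\ge0$ gives
\[
F(x)=\Phi(1)\ge f^+(x)\int_0^1(1-p)e^{-(1-p)(1-t)}\,dt=\bigl(1-e^{-(1-p)}\bigr)f^+(x).\qedhere
\]
\end{proof}

By concavity, $1-e^{-(1-p)}\ge(1-p)(1-1/e)$, so this implies the bound of \cite{CL}. Their example shows that it is tight for $0<p<1$. On $\{v,u_1,\dots,u_k\}$, let $f(S)=1$ if $S$ is non-empty and avoids $v$, and let $f(S)=0$ otherwise. This function is submodular. Take $x_v=p$ and $x_{u_j}=(1-p)/k$, which is at most $p$ for large $k$. A random singleton shows that $f^+(x)\ge1-p$, while $F(x)\to(1-p)(1-e^{-(1-p)})$ as $k\to\infty$.

\section{A Sharper Ratio for Monotone Functions}\label{app:boost}

We recover the monotone ratio of \cite{QS} by using the non-oblivious gradient of \cite{FW,ZDCHY} in Lemma~\ref{lem:frac}. Let $f$ be monotone. For $y\in\cQ$, $s\in[0,b]$ and $u\in\cU_i$, define
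\[
G(s)=\E[f(R(sy))],\qquad \gamma_u(s)=\cD(u)\,\E[f(u\mid R(sy)\setminus\cU_i)].
\]
Differentiating one day at a time gives $G'(s)=\ip{\gamma(s)}{y}$. The first inequality in \eqref{eq:key}, together with $f(u\mid S)\le f(u\mid S\setminus\cU_i)$, gives $\opt\le G(s)+\ip{\gamma(s)}{y^*}$. Hence $(e^sG(s))'\ge e^s\bigl(\opt-\ip{\gamma(s)}{y^*-y}\bigr)$. If $\sigma$ has density $e^s/(e^b-1)$ on $[0,b]$, integration yields
\[
G(b)\ge(1-e^{-b})\bigl(\opt-\E\ip{\gamma(\sigma)}{y^*-y}\bigr).
\]
Now run the iteration of Lemma~\ref{lem:frac} with $g^t_u=\cD(u)f(u\mid R(\sigma y^t)\setminus\cU_i)$, drawing $\sigma$ and the set afresh in each step. Inequality \eqref{eq:regret} used only $g^t\in[0,1]^{\cU}$, so it still holds. A uniformly random iterate $y$ therefore has $\E[f(R(by))]\ge(1-e^{-b})(1-\varepsilon)\opt$. For monotone $f$ we have $W(R(by))=f(R(by))$. By the first inequality in \eqref{eq:K}, \textsc{Rounding}$(1)$ with this $y$ is $c\,(1-e^{-b})(1-\varepsilon)$-competitive.

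\end{document}
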